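\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered]{algorithm2e}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\Xc}{\mathcal{X}}
\newcommand{\Cc}{\mathcal{C}}
\newcommand{\Vc}{\mathcal{V}}
\newcommand{\Oc}{\mathcal{O}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Bb}{\mathbb{B}}
\newcommand{\Eb}{\mathbb{E}}
\newcommand{\xtil}{\tilde{x}}
\DeclareMathOperator{\LO}{LO}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diam}{diam}

\title{Online Convex Optimization on Smooth Sets\\ with One Linear Optimization per Round}
\author{Claude}
\date{Autonomous unpublished manuscript}

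\begin{document}
\maketitle

\begin{abstract}
Many feasible sets can only be accessed cheaply through linear optimization. With one call to such an oracle per round, the best dimension-free regret in online convex optimization is of order $T^{3/4}$. We ask whether this improves when the set is smooth, meaning that a ball of radius $r$ rolls freely inside it. Smoothness alone is known not to help offline. We show that online it restores the rates of projected gradient descent. Our algorithm adapts the optimistic and pessimistic action sets of safe online learning. With one call per round, it has $\Oc(\sqrt{T})$ regret for convex costs and $\Oc(\log T)$ regret for strongly convex costs, where the best previous bounds were $\Oc(T^{3/4})$ and $\Oc(T^{2/3})$. We then prove a matching lower bound for convex costs. For $G$-Lipschitz costs, diameter $D \geq 4r$ and $N$ calls in total, the minimax regret in high dimension is
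$\Theta\big(GD\sqrt{T} + GDT \min\{ D/(r\sqrt{N}),\, N^{-1/4} \}\big)$.
\end{abstract}

\section{Introduction}

In online convex optimization (OCO), a player repeatedly picks an action $x_t$ from a convex set $\Xc$ and then pays a convex cost $f_t(x_t)$ chosen by an adversary. Over $T$ rounds, projected gradient descent has regret $\Oc(\sqrt{T})$ \citep{zinkevich}, or $\Oc(\log T)$ if the costs are strongly convex \citep{hak}. Projections can be far more expensive than optimizing a linear function over $\Xc$, and so a large literature studies players that only have a \emph{linear optimization oracle}. With one call per round, online Frank--Wolfe has regret $\Oc(T^{3/4})$ \citep{hazankale}. This was recently shown to be optimal for general sets in high dimension \citep{sinha,weibel,aggarwal}. Any better dimension-free rate for Lipschitz costs must therefore use the geometry of the set.

In this paper, we settle the case of \emph{smooth} sets, which are unions of balls of a fixed radius $r$. These sets have no corners, but they may have flat faces. \citet{levy} obtain $\Oc(\sqrt{T})$ regret on smooth sets by evaluating a function that defines the set, together with its gradient. To our knowledge, it has remained open whether linear optimization suffices, and no dimension-free rate below $T^{3/4}$ was known. The offline evidence is negative, as smoothness of the set does not accelerate linear-oracle methods there \citep{grimmerliu,pokutta}.

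Our approach is to treat the question as a \emph{safe learning} problem: the set is unknown, and each action has to be certified as feasible from local information. For constraints given by a smooth and strongly convex function, \citet{hutchinson} turn local information into an optimistic set, which contains the feasible set, and a pessimistic set, which is contained in it. They run gradient descent with a possibly infeasible iterate, and move the played action towards it only as far as the pessimistic set allows. On a smooth set, one answer of the linear oracle provides the same two objects, namely a supporting halfspace and a tangent inner ball. What is missing is strong convexity, which in their analysis makes the lag between the two iterates contract. We replace contraction with an \emph{exchange step}. Whenever the center of the inner ball moves, the optimistic iterate is moved by the opposite vector. This lowers a potential by an amount that pays for the gap between the two sets.

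The resulting algorithm, LO-ROGD, is deterministic and stores $\Oc(1)$ vectors. For $G$-Lipschitz costs and diameter $D$, one call per round gives regret $\Oc(GD^2\sqrt{T}/r)$. For fixed $D/r$, the algorithm also attains the optimal $\Oc(\log T)$ regret for strongly convex costs and the optimal $\Oc(\sqrt{T(1+P)})$ regret against comparators with a known path length $P$. Finally, we show that for $r \leq D/4$ and any total budget of $N$ calls, the minimax regret in high dimension is
\begin{equation}
\label{eqn:rate}
\Theta\Big( GD\big(\sqrt{T} + T \psi(N)\big) \Big),
\qquad \text{where} \qquad
\psi(N) := \min\left\{ \frac{D}{r\sqrt{N}},\ \frac{1}{N^{1/4}} \right\}.
\end{equation}
In particular, $\Theta(\min\{D^2/r^2, T\})$ calls per round are necessary and sufficient to match the $\Oc(GD\sqrt{T})$ regret of exact projections.

\subsection{Related Work}

On general sets, one linear optimization per round gives $\Oc(T^{3/4})$ regret for convex costs \citep{hazankale} and $\Oc(T^{2/3})$ regret for strongly convex costs \citep{kretzu}. The corresponding bounds for changing environments are $\Oc(T^{3/4})$ on every interval \citep{garberkretzu} and $\Oc(T^{3/4}(1+P)^{1/4})$ against moving comparators \citep{wang}. \citet{sinha} and \citet{weibel} prove $\Omega(T^{3/4})$ lower bounds, and \citet{aggarwal} gives sharp tradeoffs between regret and the number of calls. We do not claim the case $r=0$ of \eqref{eqn:rate} as new. Our lower bound is needed to identify the dependence on $r$. Guarantees that grow with the dimension, such as those of \citet{hazanminasyan}, are not comparable with ours.

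Faster rates with a linear oracle are known for two other kinds of sets. \citet{garberhazan} attain the optimal dependence on $T$ for polytopes, with constants that depend on the dimension and on the facial geometry. For strongly convex sets, \citet{wan} obtain $\Oc(T^{2/3})$ regret, or $\Oc(\sqrt{T})$ if the costs are also strongly convex, and \citet{mhammedi} obtains $\Oc(\sqrt{T})$ up to logarithmic factors for convex costs with two calls per round. Strong convexity bounds the curvature of the boundary from below, whereas we only bound it from above. For sets that have both properties, our logarithmic bound improves on the $\Oc(\sqrt{T})$ bound of \citet{wan}. The $\Oc(\sqrt{T})$ bounds of \citet{levy} and \citet{garberkretzu} use oracles that can separate a point from the set, which our player does not have.

Smooth sets have also been studied in offline optimization. \citet{liugrimmer} give several characterizations, including the Minkowski decomposition that we take as the definition. \citet{grimmerliu} show that a modest amount of smoothness does not improve the complexity of linear-oracle methods, and \citet{pokutta} shows that smoothness alone gives no acceleration. The latter paper uses the fact that a linear oracle for a smooth set is a shifted linear oracle for the set of centers. The same fact is the first part of our Proposition~\ref{prop:sets}.

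Several of our tools come from earlier work. The optimistic and pessimistic sets and the restrained action are from \citet{hutchinson}, who build on their own earlier work on first-order feedback. Pairing an infeasible gradient iterate with a feasible point built from linear oracle answers appears in \citet{kakade} and \citet{garberkretzu}. Our update of the center is a step of \citet{frank}. The lower bound uses the sparsity argument on the simplex of \citet{jaggi} and \citet{lan}. The exchange step and its potential are, as far as we know, new.

\section{Preliminaries}

\subsection{Notation and Definitions}

We write $\|\cdot\|$ for the Euclidean norm, $\Bb$ for its closed unit ball, and $e_i$ for the $i$th standard basis vector. We let $[n] = \{1,\dots,n\}$ and $[a]_+ = \max\{a,0\}$. Sums of sets are Minkowski sums. A positive number divided by zero is $+\infty$, so that $\psi(N) = N^{-1/4}$ when $r=0$.

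\begin{definition}[Smooth set]
For $r \geq 0$, a set $\Xc \subseteq \Rb^d$ is \emph{smooth with radius $r$} if $\Xc = \Cc + r\Bb$ for a nonempty compact convex set $\Cc$. We call the points of $\Cc$ \emph{centers}.
\end{definition}

\begin{definition}[Strongly convex function]
A convex function $f : \Rb^d \to \Rb$ is \emph{$\alpha$-strongly convex} on $\Xc$ if $f(y) \geq f(x) + g^\top(y-x) + \frac{\alpha}{2}\|y-x\|^2$ for all $x,y \in \Xc$ and $g \in \partial f(x)$.
\end{definition}

\subsection{Problem Setup}

An instance consists of an unknown compact convex set $\Xc \subseteq \Rb^d$, convex costs $f_1,\dots,f_T : \Rb^d \to \Rb$, and an oracle $\LO$. Given $w \neq 0$, the oracle returns a point $\LO(w)$ that maximizes $w^\top x$ over $x \in \Xc$, with ties broken arbitrarily. Round $t \in [T]$ has three stages:
\begin{enumerate}
\item the player makes some number of oracle calls,
\item the player commits to an action $x_t$,
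\item the adversary picks $f_t$, and the player pays $f_t(x_t)$ and receives some $g_t \in \partial f_t(x_t)$.
\end{enumerate}
The player knows $d$, $T$ and the constants $G$, $D$, $r$ below. We call a player \emph{feasible} if, on every instance that satisfies Assumptions~\ref{ass:grad}--\ref{ass:smooth}, all of its actions lie in $\Xc$ with probability one. Its performance is measured by the regret
\[
R_T := \sum_{t=1}^T f_t(x_t) - \min_{u \in \Xc} \sum_{t=1}^T f_t(u).
\]

\subsection{Assumptions}

The first two assumptions are the usual ones in OCO.

\begin{assumption}[Bounded subgradients]
\label{ass:grad}
We have $\|g\| \leq G$ for all $t \in [T]$, $x \in \Xc$ and $g \in \partial f_t(x)$.
\end{assumption}

\begin{assumption}[Bounded diameter]
\label{ass:diam}
We have $\diam(\Xc) \leq D$.
\end{assumption}

The third assumption is the one that we exploit. It places no restriction on $\Xc$ when $r=0$.

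\begin{assumption}[Smooth feasible set]
\label{ass:smooth}
The set $\Xc = \Cc + r\Bb$ is smooth with radius $r \geq 0$.
\end{assumption}

Note that $\diam(\Cc) \leq D - 2r$, and in particular $D \geq 2r$. A Minkowski sum of compact convex sets satisfies Assumption~\ref{ass:smooth} as soon as one summand does. The linear oracle is the natural one for such sums, because it splits across the summands.

A second example is $\Xc = \{x : \phi(x) \leq 0\}$, where $\phi$ is convex with $L$-Lipschitz gradient and $\phi(x_0) \leq -\epsilon < 0$ for some $x_0$. Here one can take $r = \epsilon/(LD)$. Indeed, at a boundary point $x$, convexity gives $\|\nabla\phi(x)\| \geq \epsilon/D$, and the quadratic upper bound on $\phi$ shows that $\Xc$ contains the ball through $x$ centered at $x - \nabla\phi(x)/L$. Thus, with $\Cc = \{c : c + r\Bb \subseteq \Xc\}$, the convex set $\Cc + r\Bb \subseteq \Xc$ contains the boundary of $\Xc$, and so equals $\Xc$.

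\section{Proposed Algorithm}
\label{sec:alg}

\begin{algorithm}[t]
\caption{Linear-Oracle Restrained Online Gradient Descent (LO-ROGD)}
\label{alg:main}
\DontPrintSemicolon
\KwIn{$G$, $r$, calls per round $k \geq 1$, scale $\rho > 0$, step sizes $\eta_t > 0$.}
Set $y_1 = \LO(e_1) - r e_1$ and $\xtil_1 = y_1$.\;
\For{$t=1$ \KwTo $T$}{
  $\mu_t = \max\{\mu \in [0,1] : \mu \|\xtil_t - y_t\| \leq r\}$.\;
  Play $x_t = y_t + \mu_t(\xtil_t - y_t)$ and receive $g_t$.\label{lne:play}\;
  Set $z = \xtil_t - \eta_t g_t$, \ $y = y_t$ \ and \ $\gamma_t = 4\eta_t G/(k\rho)$.\label{lne:grad}\;
  \For{$i=1$ \KwTo $k$}{
    $p = z - y$.\label{lne:first}\;
    $a = \LO(p) - r p/\|p\| - y$ if $p \neq 0$, and $a = 0$ otherwise.\;
    $\theta = \gamma_t/2$ if $\|p\| > r$, and $\theta = 0$ otherwise.\;
    $y \leftarrow y + \gamma_t a$ \ and \ $z \leftarrow z - \gamma_t a - \theta p$.\label{lne:last}\;
  }
  Set $\xtil_{t+1} = z$ and $y_{t+1} = y$.\;
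}
\end{algorithm}

LO-ROGD is given in Algorithm~\ref{alg:main}. It maintains a center $y_t$ and an \emph{optimistic iterate} $\xtil_t$, which follows the subgradients and may leave $\Xc$. Section~\ref{sec:sets} describes the sets that an oracle answer provides, Section~\ref{sec:exch} explains the update, and Section~\ref{sec:valid} shows that the actions are feasible. Proofs for this section are in Appendix~\ref{apx:alg}.

\subsection{Optimistic and Pessimistic Action Sets}
\label{sec:sets}

Each oracle answer reveals a center, and with it an inner and an outer estimate of $\Xc$.

\begin{proposition}
\label{prop:sets}
Suppose that Assumption~\ref{ass:smooth} holds, and let $w \neq 0$ and $y \in \Cc$. Then $c = \LO(w) - r w/\|w\|$ belongs to $\Cc$ and maximizes $w^\top c$ over $\Cc$. Moreover, $\Gamma = w^\top(c-y)$ is nonnegative and
\[
\underbrace{y + r\Bb}_{\text{pessimistic set}} \ \subseteq \ \Xc \ \subseteq \ \underbrace{\big\{ x \in \Rb^d : w^\top(x-y) \leq r\|w\| + \Gamma \big\}}_{\text{optimistic set}}.
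\]
\end{proposition}

The played action (line~\ref{lne:play}) goes from the center towards the optimistic iterate as far as the pessimistic set permits. We call $\ell_t := \|\xtil_t - x_t\|$ the \emph{lag}. The quantity $\Gamma$ measures how much the two sets disagree in the direction $w$. It need not be small in any given round, and the analysis never requires it to be.

\subsection{The Exchange Step}
\label{sec:exch}

We refer to lines~\ref{lne:first}--\ref{lne:last} as an \emph{exchange step} of size $\gamma = \gamma_t$. To describe its effect, we associate three quantities with $z \in \Rb^d$, $y \in \Cc$ and a comparator $u \in \Xc$:
\begin{gather*}
\Phi(z,y;u) := \|z-u\|^2 + \|y-u\|^2, \\
\Gamma(z,y) := \max_{c \in \Cc}\, (z-y)^\top(c-y),
\qquad
A(z,y) := \big[\|z-y\|^2 - r^2\big]_+ .
\end{gather*}
The step consists of two moves. One move pulls $z$ towards the pessimistic set by $\theta p$, which controls the lag. This may take $z$ away from $u$, since $u$ need not be in the pessimistic set. However, $u$ is in the optimistic set, and so $\Phi$ rises by at most $\gamma\Gamma$ to first order in $\gamma$. The other move shifts $y$ by $\gamma a$ and $z$ by $-\gamma a$. Because the two shifts are opposite, the comparator cancels, and the first-order change in $\Phi$ is
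\[
2\gamma a^\top(y-u) - 2\gamma a^\top(z-u) = -2\gamma\,\Gamma(z,y).
\]
The second move therefore pays for the first, for all comparators at once.

\subsection{Validity and Feasibility Guarantee}
\label{sec:valid}

\begin{proposition}[Feasibility]
\label{prop:feas}
Suppose that Assumption~\ref{ass:smooth} holds and $\gamma_t \leq 1$ for all $t$. Then the variable $y$ always lies in $\Cc$, and $x_t \in \Xc$ for all $t \in [T]$.
\end{proposition}

One call precedes the first action, and at most $k$ calls separate consecutive actions. The exchange steps after the last action are used only in the analysis. Hence the algorithm makes at most $k$ calls per round, and it needs $\Oc(kd)$ further arithmetic operations per round.

\section{Regret Analysis}
\label{sec:reg}

Our main theorem covers every radius $r \geq 0$ and every number of calls per round. Complete proofs for this section are in Appendix~\ref{apx:reg}. Throughout, we write
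\[
\Lambda := \frac12 + \frac{32 D^2}{k\rho^2}.
\]

\begin{theorem}
\label{thm:main}
Suppose that Assumptions~\ref{ass:grad}--\ref{ass:smooth} hold and $T \geq 2$. Take $\rho = \max\{r, D(kT)^{-1/4}\}$ and $\eta_t = D/(G\sqrt{\Lambda T})$. Then every action of LO-ROGD lies in $\Xc$, and
\[
R_T \leq GD\sqrt{2T} + 12\, GDT\, \psi(kT).
\]
In particular, one call per round gives $R_T \leq 13\, GD^2\sqrt{T}/r$.
\end{theorem}

\paragraph{Proof sketch:}
By convexity, the regret against $u \in \Xc$ is at most
\[
\underbrace{\sum_{t=1}^T g_t^\top(\xtil_t - u)}_{\text{Term I}} + \underbrace{\sum_{t=1}^T g_t^\top(x_t - \xtil_t)}_{\text{Term II}}.
\]
Term II is at most $G\sum_t \ell_t$, and we do not bound it separately. Instead, telescoping $\Phi$ shows that Term I is at most
\[
\frac{D^2}{\eta} + \Lambda\eta G^2 T - \frac{G}{2\rho}\sum_{t=1}^T \ell_t(2r + \ell_t).
\]
On a smooth set, the negative term has a part that is linear in the lag. When $\rho = r$, this part cancels Term II. When $r = 0$, only the quadratic part remains, and balancing it against Term II gives the rate $T^{3/4}$ for $k=1$.

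\medskip
The same argument extends to strongly convex costs and to moving comparators.

\begin{theorem}[Strongly convex costs]
\label{thm:strong}
Suppose that Assumptions~\ref{ass:grad}--\ref{ass:smooth} hold with $r>0$, and that each $f_t$ is $\alpha$-strongly convex on $\Xc$ with $\alpha>0$. Take $k=1$, $\rho = r$ and $\eta_t = (8G/r + \alpha t/5)^{-1}$. Then every action of LO-ROGD lies in $\Xc$, and
\[
R_T \leq \frac{8GD^2}{r} + \frac{165\, G^2D^2}{\alpha r^2}\ln(1+T).
\]
\end{theorem}

\begin{theorem}[Intervals and moving comparators]
\label{thm:dyn}
Suppose that Assumptions~\ref{ass:grad}--\ref{ass:smooth} hold with $r>0$, and let $0 \leq P \leq D(T-1)$. Take $k=1$, $\rho = r$ and $\eta_t = \frac{r}{8G}\sqrt{(1+P/D)/T}$. Then every action of LO-ROGD lies in $\Xc$. For all $1 \leq t_1 \leq t_2 \leq T$ and all $u_{t_1},\dots,u_{t_2} \in \Xc$ with $\sum_{t=t_1+1}^{t_2}\|u_t - u_{t-1}\| \leq P$,
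\[
\sum_{t=t_1}^{t_2}\big(f_t(x_t) - f_t(u_t)\big) \leq \frac{160\, GD^2}{r}\sqrt{T(1+P/D)}.
\]
\end{theorem}

The rates $\log T$ and $\sqrt{T(1+P/D)}$ cannot be improved even with exact projections \citep{abernethy,zhang}.

\subsection{Supporting Lemmas}

The first lemma makes the discussion in Section~\ref{sec:exch} precise. Its second inequality shows that an exchange step cannot increase the lag by much, which lets us chain several steps.

\begin{lemma}
\label{lem:exch}
Suppose that Assumptions~\ref{ass:diam} and~\ref{ass:smooth} hold. Let an exchange step of size $\gamma \in (0,1/2]$ take $(z,y) \in \Rb^d \times \Cc$ to $(z^+,y^+)$. Then, for all $u \in \Xc$,
\begin{align}
\Phi(z^+,y^+;u) &\leq \Phi(z,y;u) - \frac{\gamma}{2}\Gamma(z,y) - \frac{\gamma}{4}A(z,y) + 2\gamma^2D^2, \label{eqn:pot}\\
A(z^+,y^+) &\leq \Big(1-\frac{\gamma}{2}\Big)A(z,y) + 4\gamma^2D^2. \label{eqn:exc}
\end{align}
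\end{lemma}

The next lemma covers a full round. It is the usual inequality for online gradient descent, with two additional negative terms. We write $\Phi_t(u) := \Phi(\xtil_t,y_t;u)$ and $\Gamma_t := \Gamma(\xtil_t - \eta_t g_t,\, y_t) \geq 0$.

\begin{lemma}
\label{lem:round}
Suppose that Assumptions~\ref{ass:grad}--\ref{ass:smooth} hold and $\gamma_t \leq 1/2$ for all $t$. Then, for all $t \in [T]$ and $u \in \Xc$,
\[
g_t^\top(\xtil_t - u) \leq \frac{\Phi_t(u) - \Phi_{t+1}(u)}{2\eta_t} + \Lambda\eta_t G^2 - \frac{G}{2\rho}\ell_{t+1}(2r + \ell_{t+1}) - \frac{G}{k\rho}\Gamma_t .
\]
\end{lemma}

The last lemma is needed only for Theorem~\ref{thm:strong}. Strong convexity of the costs controls the distance from the action to the comparator, but $\Phi$ also involves the center. The lemma shows that the term $\Gamma_t$ accounts for the difference.

\begin{lemma}
\label{lem:center}
For all $z,u \in \Rb^d$ and $y \in \Cc$,
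\[
\|y-u\|^2 - \min_{c \in \Cc}\|c-u\|^2 \leq \|z-u\|^2 + 2\Gamma(z,y).
\]
\end{lemma}

\section{Lower Bound}
\label{sec:low}

Theorem~\ref{thm:main} is tight in all of its parameters when $r \leq D/4$. This holds for randomized players that see each cost function in full and may spend their calls at any time.

\begin{theorem}
\label{thm:low}
Let $T,N \geq 1$, $G,D>0$, $0 \leq r \leq D/4$ and $d \geq 22N$. Consider a feasible player that makes at most $N$ oracle calls in total and observes all of $f_t$ after playing $x_t$. Then there is an instance satisfying Assumptions~\ref{ass:grad}--\ref{ass:smooth}, with costs fixed in advance, on which
\[
\Eb[R_T] \geq 10^{-4}\, GD \max\big\{\sqrt{T},\ T\psi(N)\big\}.
\]
\end{theorem}

\paragraph{Proof sketch:}
We take $\Cc$ to be a product of simplices. A feasible player must stay within distance $r$ of the convex hull of the vertices that it has seen. We split the rounds into $m \approx \sqrt{N}$ blocks. In each block, the cost favors a new random vertex in one factor and the barycenter in a shared factor. In a typical block, the player has only seen $\Oc(m)$ vertices that agree with the random choice, so every center it can certify misses the target by $h \approx D/\sqrt{m}$. The player can use the ball of radius $r$ to correct this error. The cost also rewards height in one more coordinate, however, and the correction loses about $h^2/r$ of height. The loss per round is therefore of order $G\min\{h,h^2/r\} \approx GD\psi(N)$. The complete proof is in Appendix~\ref{apx:low}.

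\begin{corollary}
\label{cor:minimax}
Let $0 \leq r \leq D/4$ and $d \geq 22N$. The minimax expected regret of feasible players with $N$ oracle calls is within universal constant factors of $GD(\sqrt{T} + T\psi(N))$.
\end{corollary}

\section{Conclusion}

We have determined the dimension-free minimax regret of OCO with a linear optimization oracle over smooth sets. One call per round recovers the rates of projected gradient descent, up to factors that depend only on $D/r$. We have shown that this dependence is optimal for static regret with convex costs, but not for the bounds in Theorems~\ref{thm:strong} and~\ref{thm:dyn}. It would also be interesting to find an exchange step for non-Euclidean geometries, which would be a route to exp-concave costs.

\appendix

\section{Proofs from Section~\ref{sec:alg}}
\label{apx:alg}

\subsection{Proof of Proposition~\ref{prop:sets}}

Write $\LO(w) = c + b$ with $c \in \Cc$ and $b \in r\Bb$. The sum maximizes $x \mapsto w^\top x$ over $\Cc + r\Bb$, so $c$ maximizes this function over $\Cc$ and $b$ maximizes it over $r\Bb$. The latter forces $b = rw/\|w\|$, which proves the first claim. Since $y \in \Cc$, we have $\Gamma \geq 0$ and $y + r\Bb \subseteq \Xc$. Finally, every $x \in \Xc$ satisfies $w^\top(x-y) \leq w^\top(c+b-y) = \Gamma + r\|w\|$. \qed

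\subsection{Proof of Proposition~\ref{prop:feas}}

Proposition~\ref{prop:sets} gives $y_1 \in \Cc$. If $y \in \Cc$ before an exchange step, then $y + a \in \Cc$ by the same proposition, and $y + \gamma_t a \in \Cc$ by convexity. The choice of $\mu_t$ then gives $x_t \in y_t + r\Bb \subseteq \Xc$. \qed

\section{Proofs from Section~\ref{sec:reg}}
\label{apx:reg}

We prove the three lemmas first and then the three theorems.

\subsection{Supporting Lemmas}

\begin{proof}[Proof of Lemma~\ref{lem:exch}]
Write $\Gamma = \Gamma(z,y)$ and $A = A(z,y)$. By Proposition~\ref{prop:sets}, we have $p^\top a = \Gamma \geq 0$ and $\|a\| \leq \diam(\Cc) \leq D - 2r$. Both facts are trivial if $p=0$. Expanding the squares gives
\begin{align*}
\|y^+-u\|^2 &= \|y-u\|^2 + 2\gamma a^\top(y-u) + \gamma^2\|a\|^2,\\
\|z^+-u\|^2 &= \|z-u\|^2 - 2\gamma a^\top(z-u) + 2\theta p^\top(u-z) + \gamma^2\|a\|^2 + 2\gamma\theta\Gamma + \theta^2\|p\|^2.
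\end{align*}
Hence $\Delta := \Phi(z^+,y^+;u) - \Phi(z,y;u)$ satisfies
\begin{equation}
\label{eqn:delta}
\Delta = -2\gamma\Gamma + 2\theta p^\top(u-z) + 2\gamma\theta\Gamma + \theta^2\|p\|^2 + 2\gamma^2\|a\|^2 .
\end{equation}
If $\|p\| \leq r$, then $\theta = A = 0$, and \eqref{eqn:pot} follows. Otherwise $\theta = \gamma/2$ and $\|p\|^2 = r^2 + A$. Since $u$ lies in the optimistic set for $w = p$,
\[
p^\top(u-z) = p^\top(u-y) - \|p\|^2 \leq \Gamma + r\|p\| - \|p\|^2 \leq \Gamma - \frac{A}{2},
\]
where the last step uses $r\|p\| \leq (r^2 + \|p\|^2)/2$. Substituting into \eqref{eqn:delta},
\[
\Delta \leq -\gamma(1-\gamma)\Gamma - \gamma\Big(\frac12 - \frac{\gamma}{4}\Big)A + \gamma^2\Big(2(D-2r)^2 + \frac{r^2}{4}\Big).
\]
This implies \eqref{eqn:pot}, because $\gamma \leq 1/2$ and $(D-2r)^2 + (2r)^2 \leq D^2$.

For \eqref{eqn:exc}, note that $z^+ - y^+ = (1-\theta)p - 2\gamma a$. Since $p^\top a \geq 0$,
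\[
\|z^+-y^+\|^2 \leq (1-\theta)\|p\|^2 + 4\gamma^2D^2 .
\]
If $\|p\| \leq r$, the right side is at most $r^2 + 4\gamma^2D^2$. Otherwise it is at most $r^2 + (1-\gamma/2)A + 4\gamma^2D^2$. Both cases give \eqref{eqn:exc}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:round}]
Write $\gamma = \gamma_t$. For $0 \leq i \leq k$, let $\Phi^{(i)}$ and $A^{(i)}$ be the values of $\Phi(z,y;u)$ and $A(z,y)$ after $i$ exchange steps in round $t$. Proposition~\ref{prop:feas} ensures that Lemma~\ref{lem:exch} applies to each step. The gradient step in line~\ref{lne:grad} gives
\begin{equation}
\label{eqn:gradstep}
\Phi^{(0)} \leq \Phi_t(u) - 2\eta_t g_t^\top(\xtil_t-u) + \eta_t^2G^2 .
\end{equation}
By \eqref{eqn:exc}, $A^{(i+1)}$ is at most a convex combination of $A^{(i)}$ and $8\gamma D^2$. It follows that, for every $i \leq k$,
\[
A^{(k)} \leq \max\{A^{(i)}, 8\gamma D^2\} \leq A^{(i)} + 8\gamma D^2 .
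\]
We now sum \eqref{eqn:pot} over the $k$ steps and keep only the first of the nonpositive $\Gamma$ terms:
\begin{align*}
\Phi_{t+1}(u) &\leq \Phi^{(0)} - \frac{\gamma}{2}\Gamma_t - \frac{\gamma}{4}\sum_{i=0}^{k-1}A^{(i)} + 2k\gamma^2D^2\\
&\leq \Phi^{(0)} - \frac{\gamma}{2}\Gamma_t - \frac{k\gamma}{4}A^{(k)} + 4k\gamma^2D^2 .
\end{align*}
By line~\ref{lne:play}, $\ell_{t+1} = [\|\xtil_{t+1}-y_{t+1}\| - r]_+$, and we take this as the definition when $t=T$. Therefore $A^{(k)} = \ell_{t+1}(2r+\ell_{t+1})$. The lemma follows by inserting \eqref{eqn:gradstep}, dividing by $2\eta_t$ and using $\gamma = 4\eta_tG/(k\rho)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:center}]
Let $c$ be the point of $\Cc$ closest to $u$. Then
\begin{align*}
\|y-u\|^2 - \|c-u\|^2 &= 2(u-y)^\top(c-y) - \|c-y\|^2\\
&= 2(z-y)^\top(c-y) + 2(u-z)^\top(c-y) - \|c-y\|^2\\
&\leq 2\Gamma(z,y) + \|u-z\|^2. \qedhere
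\end{align*}
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\eta = \eta_t$. Since $\Lambda \geq 32D^2/(k\rho^2)$, we have $\gamma_t \leq 1/\sqrt{2kT} \leq 1/2$. Thus Proposition~\ref{prop:feas} and Lemma~\ref{lem:round} apply. For a best fixed action $u \in \Xc$,
\begin{align*}
R_T &\leq \sum_{t=1}^T g_t^\top(\xtil_t-u) + G\sum_{t=1}^T\ell_t \tag{a}\\
&\leq \frac{D^2}{\eta} + \Lambda\eta G^2T + \frac{G}{2\rho}\sum_{t=1}^T\big(2(\rho-r)\ell_t - \ell_t^2\big) \tag{b}\\
&\leq 2GD\sqrt{\Lambda T} + \frac{GT(\rho-r)^2}{2\rho} \tag{c}\\
&\leq GD\sqrt{2T} + 8\sqrt{2}\,GDT\,\frac{D}{\rho\sqrt{kT}} + \frac{GT(\rho-r)^2}{2\rho}. \tag{d}
\end{align*}
Here (a) uses convexity and Assumption~\ref{ass:grad}. Step (b) sums Lemma~\ref{lem:round} and uses $\Phi_1(u) \leq 2D^2$, $\Gamma_t \geq 0$ and $\ell_1 = 0$. Step (c) uses the choice of $\eta$ and maximizes over each $\ell_t$. Step (d) uses the subadditivity of the square root.

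The choice of $\rho$ gives $D/(\rho\sqrt{kT}) = \psi(kT)$. If $\rho = r$, the last term in (d) vanishes. Otherwise $\rho = D(kT)^{-1/4} = D\psi(kT)$, and the last term is at most $GDT\psi(kT)/2$. The first bound follows from $8\sqrt{2} + 1/2 \leq 12$. The second follows from $\psi(T) \leq D/(r\sqrt{T})$ and $D/r \geq 2$. \qed

\subsection{Proof of Theorem~\ref{thm:strong}}

Since $\eta_t \leq r/(8G)$, we have $\gamma_t \leq 1/2$, so Proposition~\ref{prop:feas} and Lemma~\ref{lem:round} apply. The set $\Xc$ contains two points $x,x'$ at distance $2r$. For subgradients $g,g'$ of $f_1$ at these points, strong convexity gives $4\alpha r^2 \leq (g-g')^\top(x-x') \leq 4Gr$. Hence $\alpha \leq G/r$.

Let $u$ be a best fixed action, and set $\Psi_t := \Phi_t(u) - \min_{c\in\Cc}\|c-u\|^2$. This is nonnegative because $y_t \in \Cc$. Lemma~\ref{lem:center} with $z = \xtil_t - \eta_tg_t$ gives
\begin{equation}
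\label{eqn:psi}
\begin{split}
\Psi_t &\leq \|\xtil_t-u\|^2 + \|\xtil_t - \eta_tg_t - u\|^2 + 2\Gamma_t\\
&\leq 5\|x_t-u\|^2 + 5\ell_t^2 + 3\eta_t^2G^2 + 2\Gamma_t .
\end{split}
\end{equation}
By strong convexity,
\[
f_t(x_t) - f_t(u) \leq g_t^\top(\xtil_t-u) + G\ell_t - \frac{\alpha}{2}\|x_t-u\|^2 .
\]
We apply Lemma~\ref{lem:round} and sum over $t$. Because $\rho = r$ and $\ell_1 = 0$, the terms that are linear in the lag have a nonpositive sum. This leaves
\begin{equation}
\label{eqn:sc}
R_T \leq \sum_{t=1}^T\left( \frac{\Psi_t-\Psi_{t+1}}{2\eta_t} + \Lambda\eta_tG^2 - \frac{\alpha}{2}\|x_t-u\|^2 - \frac{G}{2r}\ell_t^2 - \frac{G}{r}\Gamma_t \right).
\end{equation}
Summation by parts, with $\Psi_1 \leq 2D^2$ and $\Psi_{T+1} \geq 0$, shows that
\[
\sum_{t=1}^T \frac{\Psi_t-\Psi_{t+1}}{2\eta_t} \leq \frac{8GD^2}{r} + \frac{\alpha}{10}\sum_{t=1}^T\Psi_t .
\]
We bound $\Psi_t$ by \eqref{eqn:psi}. Since $\alpha \leq G/r$, the three negative terms in \eqref{eqn:sc} absorb the resulting multiples of $\|x_t-u\|^2$, $\ell_t^2$ and $\Gamma_t$. Using $\alpha\eta_t \leq 1/8$ and $D/r \geq 2$, we obtain
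\[
R_T \leq \frac{8GD^2}{r} + \sum_{t=1}^T\Big(\Lambda + \frac{3\alpha\eta_t}{10}\Big)\eta_tG^2 \leq \frac{8GD^2}{r} + \frac{33\,G^2D^2}{r^2}\sum_{t=1}^T\eta_t .
\]
Comparison with an integral gives $\sum_t \eta_t \leq \frac{5}{\alpha}\ln\big(1 + \frac{\alpha rT}{40G}\big) \leq \frac{5}{\alpha}\ln(1+T)$. \qed

\subsection{Proof of Theorem~\ref{thm:dyn}}

Write $\eta = \eta_t$ and $\gamma = \gamma_t = \frac12\sqrt{(1+P/D)/T} \leq \frac12$. Proposition~\ref{prop:feas} and Lemma~\ref{lem:round} again apply.

We first show by induction that $\|\xtil_t-y_t\| \leq 5D$. This is clear for $t=1$. In round $t$, the vector $p$ has norm at most $5D + \eta G \leq 5D + \gamma D/4$, and $\xtil_{t+1}-y_{t+1} = (1-\theta)p - 2\gamma a$. If $\|p\| \leq r$, this vector has norm at most $r + D \leq 5D$. Otherwise its norm is at most $(1-\gamma/2)5D + \gamma D/4 + 2\gamma D \leq 5D$.

Consequently $\ell_t \leq 5D$, and $\|\xtil_t-u\| \leq 6D$ for all $u \in \Xc$. On $\Xc$, the function $\Phi_t$ is therefore bounded by $37D^2$ and is $14D$-Lipschitz. Hence
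\[
\sum_{t=t_1}^{t_2}\big(\Phi_t(u_t)-\Phi_{t+1}(u_t)\big) \leq \Phi_{t_1}(u_{t_1}) + \sum_{t=t_1+1}^{t_2}\big(\Phi_t(u_t)-\Phi_t(u_{t-1})\big) \leq 37D^2 + 14DP.
\]
We apply Lemma~\ref{lem:round} with $u = u_t$ and $\rho = r$. Since $\Lambda \leq 33D^2/r^2$,
\[
\sum_{t=t_1}^{t_2}\big(f_t(x_t)-f_t(u_t)\big) \leq \frac{37D^2+14DP}{2\eta} + \frac{33\,\eta G^2D^2T}{r^2} + G\sum_{t=t_1}^{t_2}(\ell_t-\ell_{t+1}).
\]
The last term is at most $5GD$. The three terms are thus at most $152$, $5$ and $3$ times $\frac{GD^2}{r}\sqrt{T(1+P/D)}$, respectively. \qed

\section{Proofs from Section~\ref{sec:low}}
\label{apx:low}

\subsection{Construction and Supporting Lemmas}

Let $s = D/4$ and $m = \lceil 2\sqrt{N}\,\rceil \leq 3\sqrt{N}$. We use $m^2+4m+1 \leq 22N$ coordinates, and pad all points below with zeros if $d$ is larger. Write
\[
x = (\xi_1,\dots,\xi_m,\zeta,\tau) \in (\Rb^m)^m \times \Rb^{4m} \times \Rb,
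\qquad
\pi_j(x) := (\xi_j,\zeta), \qquad \tau(x) := \tau .
\]
Let $\Vc$ be the finite set of \emph{vertices}
\[
s\Big( \frac{e_{b_1}}{\sqrt{m}},\dots,\frac{e_{b_m}}{\sqrt{m}},\ e_i,\ 0 \Big),
\qquad b \in [m]^m,\quad i \in [4m].
\]
We call $b_j$ the $j$th \emph{symbol} of the vertex and $i$ its \emph{index}. Fix a total order on $\Vc$. For nonempty $V \subseteq \Vc$, let $\Xc_V := \conv(V) + r\Bb$. Its oracle answers $w$ with $c + rw/\|w\|$, where $c$ is the first maximizer of $w^\top c$ in $V$. We then say that $c$ is \emph{revealed}. Each $\Xc_V$ is smooth with radius $r$ and has diameter at most $2s+2r \leq D$. The hard set is $\Xc_\Vc$.

The first lemma shows that a feasible player is confined to the region that its oracle answers certify.

\begin{lemma}
\label{lem:hull}
Fix a sequence of convex costs that are $G$-Lipschitz on $\Rb^d$, and run a feasible player on $\Xc_\Vc$. Let $V_t$ be the set of vertices revealed before $x_t$ is played. With probability one, $V_t \neq \emptyset$ and $x_t \in \Xc_{V_t}$ for all $t$.
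\end{lemma}

\begin{proof}
Fix $t$ and a nonempty $V \subseteq \Vc$. Run the player on $\Xc_V$ as well, with the same costs and the same internal randomness. If the first maximizer of a linear function in $\Vc$ belongs to $V$, then it is also the first maximizer in $V$. By induction over the calls, the two runs therefore agree up to and including $x_t$ on the event $\{V_t = V\}$. The player is feasible on $\Xc_V$, so the event $\{V_t = V,\ x_t \notin \Xc_V\}$ has probability zero.

On the event $\{V_t = \emptyset\}$, no call has been made, so the player chooses the same $x_t$ on a translate of $\Xc_\Vc$ that is disjoint from $\Xc_\Vc$. One of these two actions is infeasible, so this event also has probability zero. A finite union over $t$ and $V$ completes the proof.
\end{proof}

Next we define the costs. For $\sigma \in [m]^m$ and $j \in [m]$, let
\[
u_\sigma := \Big( \frac{s\,e_{\sigma_1}}{\sqrt{m}},\dots,\frac{s\,e_{\sigma_m}}{\sqrt{m}},\ \frac{s}{4m}\mathbf{1},\ r \Big),
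\qquad
F_j(x) := \frac{G}{\sqrt2}\Big( r - \tau(x) + \|\pi_j(x-u_\sigma)\| \Big),
\]
where $\mathbf{1}$ is the all-ones vector. The point $u_\sigma$ lies in $\Xc_\Vc$. The function $F_j$ is convex, is $G$-Lipschitz, is nonnegative on $\Xc_\Vc$ and vanishes at $u_\sigma$. It depends on $\sigma$ only through $\sigma_j$.

\begin{lemma}
\label{lem:far}
Let $V \subseteq \Vc$ be nonempty and contain at most $m$ vertices whose $j$th symbol is $\sigma_j$. With $h := s/(4\sqrt{m})$, every $x \in \Xc_V$ satisfies
\[
F_j(x) \geq \frac{G}{2\sqrt2}\min\Big\{h,\ \frac{h^2}{r}\Big\}.
\]
\end{lemma}

\begin{proof}
Write $x = c+v$, where $c$ is a convex combination of $V$ and $\|v\| \leq r$. We first show that $\|\pi_j(c-u_\sigma)\| \geq h$. Let $\omega$ be the total weight in $c$ of the vertices whose $j$th symbol is $\sigma_j$.

If $\omega \leq 1/2$, then coordinate $\sigma_j$ of the $\xi_j$-part of $c-u_\sigma$ has absolute value $s(1-\omega)/\sqrt{m} \geq h$. If $\omega > 1/2$, choose $S \subseteq [4m]$ with $|S| = m$ that contains the indices of those vertices. The $\zeta$-coordinates in $S$ sum to more than $s/2$ for $c$, and to exactly $s/4$ for $u_\sigma$. The Cauchy--Schwarz inequality then gives $\|\pi_j(c-u_\sigma)\| \geq s/(4\sqrt{m}) = h$.

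Now let $\lambda \in [0,1]$. Since $\tau$ and $\pi_j$ involve disjoint coordinates,
\[
\frac{\sqrt2}{G}F_j(x) \geq r - \tau(v) + \lambda\big(h - \|\pi_j(v)\|\big) \geq \lambda h + r - r\sqrt{1+\lambda^2} \geq \lambda h - \frac{r\lambda^2}{2}.
\]
Taking $\lambda = \min\{1,h/r\}$ proves the claim.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:low}}

We begin with the standard $\sqrt{T}$ term. Two vertices that differ only in their index are at distance $s\sqrt2$. Let $w$ be the unit vector along their difference, and let $f_t(x) = G\varepsilon_t w^\top x$ with independent uniform signs $\varepsilon_t$. The player's expected total cost is zero. Comparing with the better of the two vertices, and using $\Eb|\sum_t\varepsilon_t| \geq \sqrt{T/3}$ (Khintchine's inequality), we get
\[
\Eb[R_T] \geq \frac{Gs}{\sqrt2}\sqrt{\frac{T}{3}} \geq \frac{GD\sqrt{T}}{10}.
\]
Some fixed choice of signs attains this bound. If $m > T$, then $T < 3\sqrt{N}$, so $T\psi(N) \leq TN^{-1/4} \leq \sqrt{3T}$ and the theorem follows.

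Now suppose that $m \leq T$. Draw $\sigma$ uniformly from $[m]^m$. Form $m$ consecutive blocks of $\lfloor T/m\rfloor \geq T/(2m)$ rounds each. Use the cost $F_j$ throughout block $j$, and the zero cost in any remaining rounds. Since $u_\sigma$ has total cost zero, $R_T$ is at least the player's total cost.

Let $Q_j$ be the number of vertices with $j$th symbol $\sigma_j$ that are revealed before the last action of block $j$. The vertices revealed before the \emph{first} action of block $j$ depend only on $\sigma_1,\dots,\sigma_{j-1}$ and on the player's randomness. There are at most $N$ of them, so they contribute at most $N/m$ to $\Eb[Q_j]$. Every other vertex counted by $Q_j$ comes from a call made between the first and last actions of block $j$. Over all blocks, there are at most $N$ such calls. Hence $\sum_j \Eb[Q_j] \leq 2N$, and Markov's inequality gives
\[
\sum_{j=1}^m \mathbb{P}(Q_j > m) \leq \frac{2N}{m} \leq \frac{m}{2}.
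\]
In expectation, at least $T/4$ rounds therefore lie in blocks with $Q_j \leq m$. Lemmas~\ref{lem:hull} and~\ref{lem:far} bound the cost of each such round from below, and all other rounds have nonnegative cost. Since $h = D/(16\sqrt{m})$ and $m \leq 3\sqrt{N}$, we have $\min\{h,h^2/r\} \geq D\psi(N)/768$. Thus
\[
\Eb[R_T] \geq \frac{T}{4}\cdot\frac{G}{2\sqrt2}\cdot\frac{D\psi(N)}{768} \geq 10^{-4}\,GDT\psi(N).
\]
Some fixed $\sigma$ attains this bound. Taking the worse of the two instances proves the theorem. \qed

\subsection{Proof of Corollary~\ref{cor:minimax}}

The lower bound is Theorem~\ref{thm:low}. For the upper bound, note that $\psi(N) \geq N^{-1/2}$ because $D \geq 2r$. If $T = 1$ or $N = 1$, playing one oracle answer throughout has regret at most $GDT$, which suffices.

If $N \geq T \geq 2$, apply Theorem~\ref{thm:main} with $k = \lfloor N/T\rfloor$. Then $N/2 \leq kT \leq N$, so $\psi(kT) \leq \sqrt2\,\psi(N)$ and $R_T \leq GD\sqrt{2T} + 17\,GDT\psi(N)$.

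If $2 \leq N < T$, split the rounds into $N$ consecutive blocks of length at most $2T/N$, and hold the action fixed within each block. Run LO-ROGD with $k=1$ on the $N$ block sums of the costs, whose subgradients are bounded by $2GT/N$. Theorem~\ref{thm:main} gives
\[
R_T \leq \frac{2GT}{N}\,D\big(\sqrt{2N} + 12N\psi(N)\big) \leq 27\,GDT\psi(N),
\]
which completes the proof. \qed

\end{document}
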